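# A Short Convergence Proof for Sequential Subspace Optimization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=y$ be a solvable bounded linear equation on a smooth Banach space with $q$-smooth dual. Schöpfer, Schuster and Louis proved that sequential subspace optimization, with nested search spaces containing the Landweber direction, converges in norm to the Bregman projection of the initial value onto the solution set. We give a short proof of this theorem, including its projection formulas and its descent estimate with the original constant. A single inequality between two iterates yields the descent estimate, shows that the iterates form a Cauchy sequence, and identifies the limit. The proof uses no weak topology, no subsequences and no theory of Bregman projections.

**Key words.** Bregman projection, duality mapping, sequential subspace optimization, strong convergence.

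**AMS classification.** 46B20, 65J10, 65K10.

## 1. Introduction

Many iterative solvers replace a linear equation by finitely many of its scalar consequences and project onto the affine subspace which these define. Let $A:X\to Y$ be a bounded linear operator between real Banach spaces, let $y\in\mathcal R(A)$, and put

$$M:=\{x\in X \mid Ax=y\}.$$

The task is to compute the Bregman projection of a given $x_0\in X$ onto $M$. For $x_0=0$ this is the solution of minimal norm.

The Landweber method of SCHÖPFER, LOUIS and SCHUSTER [8] updates the dual variable $J_p(x_n)$ along the direction $A^*J_r(Ax_n-y)$, where $J_p$ and $J_r$ are duality mappings. Building on NARKISS and ZIBULEVSKY [7], SCHÖPFER, SCHUSTER and LOUIS [10] optimize instead over a finite dimensional space containing this direction. Their main convergence theorem [10, Proposition 4.1] concerns nested search spaces and a smooth space $X$ with $q$-smooth dual. It asserts norm convergence to the projection of $x_0$, describes every iterate as a projection, and quantifies the progress of every step.

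The proof in [10] has three layers. First, Bregman projections onto affine subspaces are characterized by means of a variational inequality. Second, the progress of a step is estimated by comparison with an optimized Landweber step. Third, convergence is obtained from boundedness, weakly convergent subsequences, weak lower semicontinuity and the Kadec–Klee property.

Our aim is to replace these layers by one inequality. With $\Delta_p$ the Bregman distance and $\gamma>0$ an explicit constant, it reads

$$\gamma\,\|x_m-x_n\|^p\;\le\;\Delta_p(x_m,x_n)\;=\;\Delta_p(x_m,z)-\Delta_p(x_n,z),\qquad m\le n,\quad z\in M. \tag{1.1}$$

For consecutive indices it gives the descent estimate, because the residual is at most $\|A\|$ times the length of the step. For large indices it says that $(x_n)_n$ is a Cauchy sequence. For $m=0$ it identifies the limit.

The ingredients have a history, and our contribution is their reduction to (1.1). Obtaining a Cauchy sequence from projections onto decreasing sets is a classical idea. It is familiar, as is the control of a residual by the step length, from work on the shrinking projection method of TAKAHASHI, TAKEUCHI and KUBOTA [11]. The closest argument known to us is that of BAUSCHKE, CHEN and WANG [1, Lemma 3.5 and Theorem 3.6] for Bregman projections in finite dimensions. It starts from the existence and the variational characterization of the projections and uses separate lemmas on boundedness and on the passage from Bregman distances to norms. None of these preliminaries is needed below.

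The Pythagorean identity behind (1.1) occurs for the least error method in HÄMARIK ET AL. [4, proof of Theorem 4.4]. LORENZ, SCHÖPFER and WENGER [6, Theorem 2.7] bound the Bregman descent from below by the squared step length in $\mathbb R^n$, but they estimate the residual by a trial step and conclude with subsequences. SCHÖPFER and SCHUSTER [9] obtained strong convergence for other choices of search directions; for this work we rely on the account in HEBER, SCHÖPFER and SCHUSTER [5, section 3.1].

Section 2 states the standard facts that we quote. Section 3 contains two short computations with Bregman distances. The theorem is stated and proved in section 4 (proposition 4.1). There we also recover the companion result of [10] for search spaces that are not nested, which gives weak convergence if $J_p$ is sequentially weak-to-weak continuous (proposition 4.2).

## 2. Duality Mappings

Let $p,q,r\in(1,\infty)$ with $\frac1p+\frac1q=1$, and let $\langle\xi\,|\,x\rangle$ denote the value of $\xi\in X^*$ at $x\in X$. We assume that $X$ is smooth and that $X^*$ is $q$-smooth, i.e. the modulus of smoothness of $X^*$ is bounded by a multiple of $\tau^q$. No assumption is made on the Banach space $Y$.

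The *duality mapping* $J_p$ assigns to $x\in X$ the unique functional with

$$\langle J_p(x)\,|\,x\rangle=\|x\|^p,\qquad \|J_p(x)\|=\|x\|^{p-1}.$$

The mappings $J_q^*$ on $X^*$ and $J_r$ on $Y$ are defined in the same way with the exponents $q$ and $r$. On $Y$ the functional need not be unique, and any choice is allowed.

We quote two facts. The first one makes the method meaningful, see CIORANESCU [3]: $X$ is reflexive, $J_p:X\to X^*$ is a bijection with inverse $J_q^*$, and $J_q^*$ is the Gâteaux derivative of $\frac1q\|\cdot\|^q$.

The second one is the form of $q$-smoothness due to XU and ROACH [13]: there is a constant $C>0$ with

$$\frac1q\|\xi+\eta\|^q\le\frac1q\|\xi\|^q+\langle\eta\,|\,J_q^*(\xi)\rangle+\frac Cq\|\eta\|^q\qquad\text{for all }\xi,\eta\in X^*. \tag{2.1}$$

This inequality is equivalent to the smoothness hypothesis on $X^*$, and it defines the constant in the statement of the theorem. We set

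$$\gamma:=\frac{1}{p\,C^{p-1}}.$$

## 3. Bregman Distances and Projections

The distance of BREGMAN [2] associated with $\frac1p\|\cdot\|^p$ is

$$\Delta_p(u,v):=\frac1q\|u\|^p-\langle J_p(u)\,|\,v\rangle+\frac1p\|v\|^p,\qquad u,v\in X.$$

It is continuous in $v$ and vanishes for $u=v$. Its counterpart $\Delta_q^*$ on $X^*$ is obtained by exchanging $p$ and $q$, so that

$$\Delta_q^*\big(J_p(v),J_p(u)\big)=\Delta_p(u,v). \tag{3.1}$$

Expanding the definition and using $\langle J_p(x)\,|\,x\rangle=\|x\|^p$ gives the three point identity

$$\Delta_p(u,v)=\Delta_p(u,x)+\Delta_p(x,v)+\langle J_p(x)-J_p(u)\,|\,v-x\rangle. \tag{3.2}$$

The *Bregman projection* $\Pi_D^p(u)$ is the unique minimizer of $\Delta_p(u,\cdot)$ on the set $D$. The projection $\Pi^q$ in $X^*$ is defined likewise with $\Delta_q^*$. We need no existence or uniqueness theorem, since we shall exhibit each minimizer and see that it is unique.

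The next estimate is the well-known duality between $q$-smoothness and $p$-convexity, cf. [12, 13]. We include the proof, which also supplies the constant.

**Proposition 3.1.** *For all $u,v\in X$ we have*

$$\Delta_p(u,v)\ge\gamma\,\|u-v\|^p. \tag{3.3}$$

*Proof.* For every $\eta\in X^*$, Young's inequality and (2.1) give

$$\langle J_p(u)+\eta\,|\,v\rangle-\frac1p\|v\|^p\le\frac1q\|J_p(u)+\eta\|^q\le\frac1q\|u\|^p+\langle\eta\,|\,u\rangle+\frac Cq\|\eta\|^q .$$

Thus $\Delta_p(u,v)\ge\langle\eta\,|\,v-u\rangle-\frac Cq\|\eta\|^q$. For $\eta=C^{1-p}J_p(v-u)$ the right hand side equals $\big(1-\frac1q\big)C^{1-p}\|v-u\|^p=\gamma\|u-v\|^p$. ∎

## 4. Sequential Subspace Optimization Methods

The iteration of [10] is the following.

**Method 1.**

(S0) Let $x_0\in X$ be given. Put $n:=0$ and $U_{-1}^*:=\{0\}$.

(S1) Compute $R_n:=\|Ax_n-y\|$, and stop if $R_n=0$.

(S2) Select $w_{n,1}^*,\dots,w_{n,N_n}^*\in Y^*$ such that $U_n^*:=\operatorname{span}\{A^*w_{n,1}^*,\dots,A^*w_{n,N_n}^*\}$ satisfies

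$$A^*J_r(Ax_n-y)\in U_n^*\qquad\text{and}\qquad U_{n-1}^*\subset U_n^*.$$

(S3) Find a minimizer $\mu_n\in\mathbb R^{N_n}$ of

$$h_n(t):=\frac1q\|\xi_n(t)\|^q+\sum_{k=1}^{N_n}t_k\langle w_{n,k}^*\,|\,y\rangle,\qquad\text{where}\quad \xi_n(t):=J_p(x_n)-\sum_{k=1}^{N_n}t_kA^*w_{n,k}^*,$$

and put $x_{n+1}:=J_q^*\big(\xi_n(\mu_n)\big)$.

(S4) Increase $n$ by one and return to (S1).

For $z\in M$ we may substitute $y=Az$ and obtain

$$h_n(t)=\frac1q\|\xi_n(t)\|^q-\langle\xi_n(t)\,|\,z\rangle+\langle J_p(x_n)\,|\,z\rangle. \tag{4.1}$$

This is a continuous coercive function of the point $\xi_n(t)$, which ranges over the finite dimensional affine space $J_p(x_n)+U_n^*$. So the minimizer in (S3) exists. We write $H_{-1}:=X$ and

$$H_n:=\{v\in X\mid\langle w_{n,k}^*\,|\,Av-y\rangle=0\ \text{ for } k=1,\dots,N_n\}.$$

**Proposition 4.1** ([10, Proposition 4.1]). *Let $X$ be smooth with $q$-smooth dual, let $Y$ be any Banach space, and let $y\in\mathcal R(A)$. If method 1 stops, its last iterate is $\Pi_M^p(x_0)$. Otherwise $(x_n)_n$ converges in norm to $\Pi_M^p(x_0)$. For every step $n$ that is performed and every $z\in M$ the following assertions hold.*

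*(a) $M\subset H_n\subset H_{n-1}$, and*

$$x_{n+1}=\Pi_{H_n}^p(x_0),\qquad J_p(x_{n+1})=\Pi^q_{J_p(x_0)+U_n^*}\big(J_p(z)\big).$$

*(b) $\langle w_{n,k}^*\,|\,Ax_{n+1}-y\rangle=0$ for $k=1,\dots,N_n$.*

*(c) With $C$ from (2.1),*

$$h_n(0)-h_n(\mu_n)=\Delta_p(x_n,z)-\Delta_p(x_{n+1},z)\ge\frac{R_n^p}{p\,C^{p-1}\|A\|^p}.$$

*Proof.* Let $z\in M$ be arbitrary and put $d_n:=\Delta_p(x_n,z)$.

*Orthogonality.* Since $y=Az$, the set $H_n$ consists of those $v$ for which $U_n^*$ annihilates $v-z$. Hence $M\subset H_n\subset H_{n-1}$. The equations

$$0=\partial_kh_n(\mu_n)=-\langle w_{n,k}^*\,|\,Ax_{n+1}-y\rangle$$

are (b), and they say that $x_{n+1}\in H_n$. If $J_p(u)\in J_p(x_n)+U_n^*$ and $v\in H_n$, then $J_p(x_{n+1})-J_p(u)$ lies in $U_n^*$ and therefore annihilates $v-x_{n+1}$. For all such $u$ and $v$, (3.2) becomes

$$\Delta_p(u,v)=\Delta_p(u,x_{n+1})+\Delta_p(x_{n+1},v). \tag{4.2}$$

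As the search spaces are nested, $J_p(x_n)+U_n^*$ contains $J_p(x_0),\dots,J_p(x_n)$. In particular it equals $J_p(x_0)+U_n^*$.

By (3.3), both terms on the right of (4.2) are positive unless their arguments coincide. Taking $u=x_0$ and varying $v$, we get the first projection formula in (a). Taking $v=z$ and varying $u$, we get the second one, in view of (3.1). Taking $v=z$ and for $u$ an earlier iterate, we get

$$\gamma\,\|x_m-x_n\|^p\le\Delta_p(x_m,x_n)=d_m-d_n\qquad\text{for } 0\le m\le n. \tag{4.3}$$

*Descent.* The functional $g:=A^*J_r(Ax_n-y)\in U_n^*$ annihilates $x_{n+1}-z$. Hence

$$R_n^r=\langle g\,|\,x_n-z\rangle=\langle g\,|\,x_n-x_{n+1}\rangle\le\|A\|\,R_n^{r-1}\,\|x_n-x_{n+1}\|.$$

Since $R_n>0$, this means

$$R_n\le\|A\|\,\|x_n-x_{n+1}\|. \tag{4.4}$$

Inserting (4.4) into (4.3) for the indices $n$ and $n+1$ gives the inequality in (c). The equality in (c) is read off from (4.1).

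*Convergence.* If the method stops, let $\bar x\in M$ be the last iterate. Otherwise $(d_n)_n$ is nonnegative and decreasing, so $(x_n)_n$ is a Cauchy sequence by (4.3). Its limit $\bar x$ lies in $M$ by (4.4). In both cases (4.3) with $m=0$, together with $d_n\ge\gamma\|x_n-z\|^p$, gives

$$\Delta_p(x_0,x_n)+\gamma\,\|x_n-z\|^p\le\Delta_p(x_0,z).$$

By continuity the same inequality holds with $\bar x$ in place of $x_n$. Since $z\in M$ was arbitrary, $\bar x$ is the unique minimizer of $\Delta_p(x_0,\cdot)$ on $M$. ∎

This completes the proof of the theorem. For completeness we also deduce [10, Proposition 4.2], where the search spaces are not nested. Its conclusion concerns weak convergence, and the final compactness step is essentially the one used in [10].

**Proposition 4.2.** *Keep the assumptions of proposition 4.1, but omit the condition $U_{n-1}^*\subset U_n^*$ from (S2). Then (b) and (c) still hold, and for all $z\in M$*

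$$M\subset H_n,\qquad x_{n+1}=\Pi_{H_n}^p(x_n),\qquad J_p(x_{n+1})=\Pi^q_{J_p(x_n)+U_n^*}\big(J_p(z)\big).$$

*If the method stops, its last iterate is $\Pi_M^p(x_0)$. If it does not stop and $J_p$ is sequentially weak-to-weak continuous, then $(x_n)_n$ converges weakly to $\Pi_M^p(x_0)$.*

*Proof.* The derivations of $M\subset H_n$, (b), (4.2) and (4.4) did not use nestedness, and $u=x_n$ is always admissible in (4.2). The projection formulas and (c) follow as before. If the method does not stop, (c) gives $R_n\to0$, and $(x_n)_n$ is bounded because $\gamma\|x_n-z\|^p\le d_n\le d_0$.

Let $\bar x$ be the last iterate or the weak limit of a subsequence. Then $\bar x\in M$. For $z\in M$, every $J_p(x_n)-J_p(x_0)$ lies in $\mathcal R(A^*)$ and thus annihilates $z-\bar x$. So does $J_p(\bar x)-J_p(x_0)$, by the continuity assumption in the second case. Now (3.2) gives

$$\Delta_p(x_0,z)=\Delta_p(x_0,\bar x)+\Delta_p(\bar x,z),$$

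whence $\bar x=\Pi_M^p(x_0)$. Finally, a bounded sequence in a reflexive space converges weakly if all its weakly convergent subsequences have the same limit. ∎

**Remark 4.3.** It is mentioned in [10], without a detailed proof, that convergence persists when $X^*$ is only uniformly smooth, that is, when $X$ is smooth and uniformly convex. The proof of proposition 4.1 covers this case for every $p\in(1,\infty)$.

Indeed, the first fact of section 2 remains true, and the equality in (4.3) does not use (2.1). As $\Delta_p\ge0$ by Young's inequality, we obtain

$$\tfrac1q\|x_n\|^p-\|x_n\|^{p-1}\|z\|\le d_n\le d_0,$$

so the iterates are bounded. By XU [12], for every ball in a smooth and uniformly convex space there is a continuous, strictly increasing function $\omega$ with $\omega(0)=0$ and $\Delta_p(u,v)\ge\omega(\|u-v\|)$ on that ball. Using this bound in place of (3.3) proves (a), (b) and the convergence statement. Only the explicit estimate in (c) is lost.

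## 5. Conclusions

The strong convergence theorem for sequential subspace optimization with nested search spaces follows from the first order condition of the subproblem, the three point identity and the lower bound (3.3). Together they give (4.3), which controls the distance between any two iterates. Completeness of $X$ then provides the limit, and the existence and uniqueness of the Bregman projection onto the solution set are by-products. The descent constant is the same as in [10], so nothing is lost by the shorter route.
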